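# The Limits of Peak Shaving with Minmax-Cost Home Cooling Under a Common Day-Ahead Tariff

Claude

*Autonomous unpublished manuscript*

***Abstract*—One design for Demand-Response lets each home minimize its largest hourly energy cost and relies on the tariff to shave the grid's peak. We determine how well this can work when homes run air conditioners under comfort constraints. Consider $n$ time slots, first-order thermal dynamics, fixed appliance loads, convex cooling energy of fixed degree $\theta$, and homes that minimize their hourly costs lexicographically, largest first. In the worst case, the best common tariff leaves the peak a factor $(1+o(1))(n/\theta)^{\theta/(\theta+1)}$ above that of direct control. For linear cooling energy this is asymptotically $\sqrt n$. The lower bound holds for every choice of exact minmax schedules. If appliances may be shifted and homes may be arbitrarily leaky, the worst-case factor is exactly $n$, which a flat tariff already guarantees.**

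***Index Terms*—smart grid, demand-response, peak shaving, lower bounds**

## I. Introduction

A market-based Demand-Response (DR) program influences homes only through prices. Its success therefore depends on what the software in each home optimizes. Xiao, Li, Boutaba and Hong [1] proposed the **minmax over cost** objective, in which a home minimizes its most expensive time slot subject to task deadlines and a comfortable temperature range. They gave greedy algorithms for appliances and for Heating, Ventilation and Cooling (HVC) devices. In their simulations, well-chosen prices brought the aggregate peak close to that of minimizing peak energy directly. HVC devices were left out of that experiment, and price computation was left to future work.

We ask how far this approach can be improved. Suppose that every home solves its problem exactly, and that the operator knows every home and posts the best possible tariff. Two effects still work against each other:

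- **Leaky homes need falling prices.** A minmax home pre-cools in any earlier slot that is cheaper than its most expensive one, however little of the cooling survives.
- **Insulated homes need level prices.** When prices fall quickly, these homes postpone cooling that they could have spread over the day.

Let $\theta\ge1$ be the fixed degree of the cooling energy function, and put

$$R=(n/\theta)^{\theta/(\theta+1)}.$$

We measure the aggregate peak against the best peak under direct control. Our contributions are as follows. First, we construct homes for which every tariff loses a factor $\Omega(R)$. The construction works with any fixed insulation for the leaky homes, and the factor approaches $(1-o(1))R$ as they become leakier. Second, we show that this is sharp, including the constant, for lexicographic minmax homes with fixed appliance loads. Some tariff always achieves $(1+o(1))R$, and one explicit tariff achieves $(2+o(1))R$ with no knowledge of the homes. In the same model, limiting the ratio of highest to lowest price to $\Gamma\ge2$ makes the worst-case factor $\Theta(R+n/\log\Gamma)$. Third, one shiftable task per home raises the worst-case factor to exactly $n$, for lexicographic homes of unrestricted leakiness.

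These are worst-case results about the objective, optimized exactly or very accurately. We neither analyze the greedy algorithms of [1] nor rely on their stated guarantees.

Section II reviews related work. Section III gives the model and the lower bounds, and Section IV gives the matching tariffs. Section V evaluates the lower bound for a 24-hour day, and Section VI concludes.

## II. Related work

Prices coordinate homes well when each home minimizes its total bill. Li, Chen and Low [2] show that dynamic prices can align individual and social optima. Mehrabi, Karaduman and Wager [3] study homes that choose from sets of equally comfortable load profiles, and find that pricing becomes optimal in large markets. In our model with fixed appliance loads, the minimax theorem gives nonnegative prices under which each home's part of a peak-optimal schedule minimizes its bill. The loss we prove is therefore due to the minmax objective.

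Minmax over cost is a demand charge with time-dependent weights. LeBel and Weston [4] argue that demand charges are inefficient because individual peaks differ from system peaks. Kamyar and Peet [5] optimize thermostats and rates under such charges. The closest theoretical work we know is by Shah and Marden [6], who compare charges on individual and coincident peaks. Their loads are divisible and lossless, and their demand rate is the same in every slot. Almahmoud et al. [7] give algorithms for peak-minimizing prices when consumers follow threshold policies. We know of no earlier bound for thermal minmax homes that holds against every tariff.

Our exchange arguments follow the theory of lexicographically optimal bases [8]. Comparing a schedule with the optimum on a critical interval is familiar from speed scaling [9]. The only external result used in the proofs is Brouwer's theorem: a continuous map from a nonempty compact convex subset of $\mathbb R^n$ to itself has a fixed point.

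## III. Lower Bounds for Home Energy Management

### A. Problem formulation

In slot $t$, a home applies cooling $u_t\in[0,\Lambda]$. Starting from a given $T_0$, its temperature follows

$$T_t=\lambda T_{t-1}+(1-\lambda)T^{ext}_t-u_t. \tag{1}$$

A schedule is *feasible* if $T_{lo}\le T_t\le T_{hi}$ for $t=1,\dots,n$. The dissipation function of [1] has this form with *retention* $\lambda=1-e^{-60/\tau}$, which is about $0.71$ for the test house measured there.

The load of the home is $x_t=f_t+E(u_t)$. The appliance load $f_t\ge0$ is fixed, except in Section III-C. The function $E$ is convex and strictly increasing, with $E(0)=0$. It has *degree* $\theta$, meaning that $E(yu)\le y^\theta E(u)$ for all $y\ge1$. Examples are nonzero polynomials of degree at most $\theta$ with nonnegative coefficients and no constant term. Homes may differ in all their parameters, and each has a feasible schedule.

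TABLE I: Problem Parameters

| Symbol | Meaning |
|---|---|
| $\lambda\in(0,1)$ | retention of a home |
| $u_t,\ f_t,\ x_t$ | cooling, appliance load, total load |
| $p_t>0,\ q_t=1/p_t$ | price and its reciprocal |
| $\mathrm{PEAK}$ | largest aggregate load under the tariff |
| $\mathrm{OPT}>0$ | least aggregate peak over all feasible schedules |

All homes face the same tariff $p$. A *minmax schedule* minimizes $\max_t p_tx_t$. A *lexicographic schedule* minimizes the largest cost $p_tx_t$, then the second largest, and so on. It exists by compactness and is a minmax schedule.

For lexicographic homes with fixed appliance loads and degree $\theta$, define

$$\rho_\theta(n)=\sup_{\text{populations}}\ \inf_p\ \mathrm{PEAK}/\mathrm{OPT}.$$

Throughout, $\theta$ is fixed and $n\to\infty$.

We use two local moves. A *cut* at $t$ lowers $u_t$, which raises $T_t,\dots,T_n$. A *shift* from $t$ to $s$ lowers $u_t$ by $\delta$ and raises $u_s$ by $\lambda^{s-t}\delta$. If $s>t$, it raises $T_t,\dots,T_{s-1}$. If $s<t$, it lowers $T_s,\dots,T_{t-1}$. All other temperatures are unchanged.

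A move is *available* if it preserves feasibility for all small $\delta>0$. A feasible schedule is *stable* if no cut is available and every available shift from $t$ to $s$ has $p_sx_s\ge p_tx_t$. Lexicographic schedules are stable, since otherwise a small move would improve the sorted cost vector.

### B. Homes with HVC devices only

The following homes are our building blocks. Each needs a set amount of cooling by a set time, as if the sun reached it in just one slot. We show that they can all share the same weather.

LEMMA 1: *Take finitely many targets $(\lambda,s,D)$ with $\lambda\in(0,1)$, $1\le s\le n$ and $D>0$. There is a common outdoor temperature profile and, for each target, a home with $f=0$ and $E(u)=u^\theta$, such that every feasible schedule satisfies*

$$\sum_{t\le s}\lambda^{s-t}u_t\ge D. \tag{2}$$

*Every $u\ge0$ that vanishes after $s$ and meets (2) with equality is feasible. Under any tariff, the home's least peak cost is*

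$$c=\Big(D\Big/\sum_{t\le s}\lambda^{s-t}q_t^{1/\theta}\Big)^{\theta},$$

*and every minmax schedule has load $cq_t$ in each slot $t\le s$.*

Take any strictly decreasing sequence $T^{ext}_1>\dots>T^{ext}_{n+1}$. Let $F_t$ be the temperature without cooling. Since $F_s$ is a nonconstant affine function of $F_0$, we can choose $F_0$ so that $T^{ext}_{s+1}<F_s<T^{ext}_s$.

If $F_t<T^{ext}_t$, then $F_{t-1}<F_t<T^{ext}_{t-1}$. If $F_t>T^{ext}_{t+1}$, then $F_t>F_{t+1}>T^{ext}_{t+2}$. By induction in both directions, $F$ has its unique maximum at $s$.

Multiply all temperatures by a common constant, so that in each home $F_s$ exceeds every other $F_t$ by at least $D$. Set $T_{hi}=F_s-D$. The upper comfort constraints are then equivalent to (2). A schedule that vanishes after $s$ and meets (2) with equality has $u_t\le D\lambda^{-n}$. All such schedules are therefore feasible once $\Lambda$ is large enough and $T_{lo}$ is low enough.

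In particular, $u_t=(cq_t)^{1/\theta}$ for $t\le s$, with no cooling afterwards, is feasible. Any feasible schedule of peak cost at most $c$ has $u_t\le(cq_t)^{1/\theta}$, so (2) forces equality for every $t\le s$.

□

THEOREM 1: *Fix $\lambda\in(0,1)$ and let $\eta=(1-\lambda)^\theta$. For large $n$ there are at most $n$ homes, with common weather, no appliances and $E(u)=u^\theta$, such that every tariff and every choice of minmax schedules give*

$$\mathrm{PEAK}\ge(1-o(1))\,\eta^{\theta/(\theta+1)}R\cdot\mathrm{OPT}.$$

*All but one of the homes have retention $\lambda$.*

Write $n=m+L$, where $L$ is chosen below. For each $s>m$, take a leaky home with target $(\lambda,s,1)$. Add one insulated home with target $(\mu,n,\sum_{t\le m}\mu^{n-t})$, where $\mu^n\ge1-1/n$. Under direct control, each leaky home can apply one unit of cooling in its own slot, and the insulated home one unit in each of the first $m$ slots. Hence $\mathrm{OPT}\le1$.

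Fix a tariff and let $\rho=\mathrm{PEAK}$. Let $c_s$ be the peak cost of leaky home $s$, and let $V>0$ be that of the insulated home. Put

$$Z_t=V+\sum_{s\ge t,\ s>m}c_s .$$

By Lemma 1, $q_tZ_t\le\rho$. Since $Z$ is nonincreasing, $q_t\le\rho/Z_s$ whenever $t\le s$. The formula for $c_s$ then gives $c_s\ge\eta Z_s/\rho$, so

$$Z_{s+1}\le\gamma Z_s\quad(m<s\le n),\qquad \gamma=1-\eta/\rho. \tag{3}$$

As $Z_{n+1}=V>0$, we have $\gamma>0$. The insulated home's load in slot $t$ is $Vq_t\le\rho\,\gamma^{\min(n+1-t,L)}$. Its total cooling is at least $\mu^nm$. Therefore

$$\mu^n m\le\rho^{1/\theta}\Big(\sum_{j=1}^{L}\gamma^{j/\theta}+m\gamma^{L/\theta}\Big). \tag{4}$$

Choose $L=\lceil2\theta R\ln n/\eta\rceil=o(n)$. We may assume $\rho\le R\le n$, since otherwise we are done. Because $\gamma\le e^{-\eta/\rho}$, the sum in (4) is at most $\theta\rho/\eta$, and $\gamma^{L/\theta}\le n^{-2}$. Thus

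$$(1-o(1))n\le\theta\rho^{1+1/\theta}/\eta+1,$$

which is the claim.

□

Letting $\lambda\to0$ gives $\rho_\theta(n)\ge(1-o(1))R$. Inequality (3) also shows that a small peak requires an enormous range of prices.

COROLLARY 1: *For $n\ge2$ there are $n$ homes as in Lemma 1, all with retention $\lambda$, such that every tariff with $p_{\max}/p_{\min}\le\Gamma$ and every choice of minmax schedules give $\mathrm{PEAK}/\mathrm{OPT}\ge\eta\lfloor n/2\rfloor/\ln(1+\Gamma)$.*

Use the targets $(\lambda,s,1)$ for $s=1,\dots,n$, so that $\mathrm{OPT}\le1$. Inequality (3) holds with $m=V=0$, and every $c_s$ is at least $\eta p_{\min}$. With $j=\lfloor n/2\rfloor$,

$$\rho\,\Gamma p_{\min}\ge\rho p_1\ge Z_1\ge e^{\eta j/\rho}Z_{j+1}\ge e^{\eta j/\rho}\,j\eta\,p_{\min}.$$

So $y=\eta j/\rho$ satisfies $e^y-1\le ye^y\le\Gamma$.

□

The lower bound survives a small optimization error.

THEOREM 2: *Let $n\ge144$, $r=\lfloor\sqrt n/12\rfloor$ and $\varepsilon=2^{-4\sqrt n}/(2n)$. There are $n+1$ homes with $E(u)=u$ and no appliances such that, under every tariff, $\mathrm{PEAK}/\mathrm{OPT}>r/2$ whenever each home's peak cost is within a factor $1+\varepsilon$ of its optimum.*

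Use the targets $(1/2,s,1)$ for $s=1,\dots,n$, and one target $(\mu,n,n/2)$ with $\mu^n\ge1/2$. Then $\mathrm{OPT}\le2$. Suppose that $\mathrm{PEAK}\le r$, and let $c_s$ and $V$ now denote the peak costs actually incurred.

A home with target $(\lambda,s,D)$ and peak cost $c$ satisfies

$$\sum_{t\le s}\lambda^{s-t}(cq_t-u_t)\le\varepsilon D.$$

All terms are nonnegative, so $cq_t\le u_t+\varepsilon D\lambda^{t-s}$. Put $B=16r$, so that $3B\le4\sqrt n$. Summing over the relevant homes gives

$$q_t\Big(V+\sum_{t\le s<t+3B}c_s\Big)\le r+1\le2r. \tag{5}$$

Divide the horizon into blocks of $B$ slots, numbered $1,2,\dots$ from the end. Only the earliest block may be shorter. Let $S_i$ be the sum of $c_s$ over block $i$, and put $S_0=V$.

If $s$ is in block $i$ and $s-B<t\le s$, then (5) gives $q_t\le2r/S_{i-1}$. Earlier slots contribute at most $r2^{1-B}\le1/2$ to the target of home $s$. Hence $1/2\le4rc_s/S_{i-1}$, and every full block has $S_i\ge2S_{i-1}$.

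In each slot of block $i$, the insulated home therefore cools by at most $Vq_t\le2r\cdot2^{1-i}$. Its total cooling is at most $4rB=64r^2<n/2$, which contradicts its target.

□

Read in the other direction, accuracy $\varepsilon$ forces a loss of $\Omega(\log(1/\varepsilon))$ on a suitable horizon.

### C. Homes with shiftable tasks

We now let $f$ come from uninterrupted tasks with time windows, as in [1]. Homes and the direct controller choose the start times together with the cooling. Identical homes could trivially crowd into one slot by breaking ties alike. The next bound holds even when the operator breaks all ties.

THEOREM 3: *With shiftable tasks, a flat tariff gives $\mathrm{PEAK}\le n\cdot\mathrm{OPT}$ for any minmax schedules. Conversely, for every $d\in(0,1)$ there are $n$ identical homes, with constant weather, retention $d/(2n)$, $E(u)=u$ and one task each, such that every tariff and every choice of lexicographic schedules give $\mathrm{PEAK}/\mathrm{OPT}\ge n/(1+nd)$.*

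Under a flat tariff, each home's peak load is at most its total energy in an optimal schedule. These energies sum to at most $n\cdot\mathrm{OPT}$.

For the converse, give each home a task of unit length and unit rate that may run in any slot. Set $T_0=T_{hi}$, $T_{lo}=T_{hi}-2n$, $\Lambda=n$ and $(1-\lambda)(T^{ext}-T_{hi})=d$. Then $z_t=T_{hi}-T_t$ satisfies

$$z_t=\lambda z_{t-1}+u_t-d.$$

Taking $u_t=d$ and running the tasks in distinct slots shows that $\mathrm{OPT}\le1+nd$.

Suppose that $\mathrm{PEAK}<n$. Then $u_t<n$, and $z_t<2n$ by induction. Also $u_t\ge d-\lambda z_{t-1}>0$. So every shift to an earlier slot is available, and stability gives $p_1x_1\ge\dots\ge p_nx_n$ in every home.

All lexicographic schedules of these identical homes have the same sorted cost vector. Since the costs are already sorted by time, all homes have the same load vector. In a slot where one home runs its task, the aggregate load is at least $n$, a contradiction.

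□

## IV. Matching Tariffs for Homes with HVC

In this section appliance loads are fixed and homes are lexicographic. Scale energy so that $\mathrm{OPT}=1$. Fix an optimal schedule, and mark its cooling, temperatures and loads with a star. The loads $x_t^*$ then sum to at most 1 over the homes in every slot.

LEMMA 2: *Each home has exactly one stable schedule, and it depends continuously on the tariff.*

Suppose that $u\ne u'$ are both stable. Let $t$ be their first difference, say $u_t>u'_t$, so that $T_t<T'_t$. If no later slot $s$ has $u_s<u'_s$, then a cut at $t$ is available in $u$.

Otherwise take the first such $s$. We have $T_j<T'_j$ for $t\le j<s$. So the shift from $t$ to $s$ is available in $u$, and the shift from $s$ to $t$ is available in $u'$. This gives the contradiction

$$p_tx_t\le p_sx_s<p_sx'_s\le p_tx'_t<p_tx_t.$$

Instability is witnessed by strict inequalities, so the stable pairs $(p,u)$ form a closed set. The feasible set is compact, and uniqueness now implies continuity.

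□

Call slot $t$ *late* for a home if $u_t>u^*_t$ and $T_t\ge T^*_t$. In a late slot, the home is catching up on cooling that the optimum did earlier.

LEMMA 3: *Let the tariff be nonincreasing in time.*

*(a) If $t$ is not late, then $p_tE(u_t)\le\sum_{s\ge t}p_sx^*_s$.*

*(b) Each late slot $t$ has an interval $I=[a,t]$, called its run, such that $\sum_Iu_s\le\sum_Iu^*_s$ and $p_sx_s\ge p_tE(u_t)$ for all $s\in I$. Runs of one home that intersect have the same start.*

Part (a) is immediate if $u_t\le u^*_t$. Otherwise $T_t<T^*_t$. Since no cut is available, there is a first $s>t$ with $u_s<u^*_s$. The shift from $t$ to $s$ is available, so $p_tx_t\le p_sx_s\le p_sx^*_s$.

For (b), put $G_j=T_j-T^*_j$. Then $G_0=0$ and $G_j=\lambda G_{j-1}+u^*_j-u_j$. Lateness gives $G_{t-1}>0$. Let $a-1$ be the last index before $t$ with $G_{a-1}\le0$. Then

$$\sum_{j=a}^t(u^*_j-u_j)=G_t+(1-\lambda)\sum_{j=a}^{t-1}G_j-\lambda G_{a-1}\ge0.$$

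Let $a\le s<t$. If $u_s<\Lambda$, the shift from $t$ to $s$ is available, so $p_sx_s\ge p_tx_t$. If $u_s=\Lambda$, then $u_s\ge u_t$ and $p_s\ge p_t$. In both cases $p_sx_s\ge p_tE(u_t)$, and this also holds for $s=t$.

Finally, suppose that the run $[a',t']$ contains a late slot $t<t'$. We have $a'\ne t$, because $G_{t-1}>0$. So $a'<t$, and $a'-1$ is also the last index before $t$ at which $G\le0$.

□

Our tariffs fall at a base rate $\beta=e^{-1/k}$ per slot. The next lemma limits how much load such a tariff can concentrate within a run.

LEMMA 4: *For each $\varepsilon\in(0,1/2)$ there is a constant $C=C(\theta,\varepsilon)\ge2$ with the following property. Let $I=[a,b]$ have $\ell$ slots and satisfy $\sum_Iu_s\le\sum_Iu^*_s$. Let $1\le L\le\ell$ be an integer, and let the numbers $\alpha_j\ge0$, $j\in I$, vanish for $j<a+L-1$. If $x_s\ge\sum_{j=s}^b\alpha_j\beta^{j-s}$ for all $s\in I$, then*

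$$\sum_I\alpha_j\le\ell^{\theta-1}\Big(\frac{1+\varepsilon}{\theta k}+\frac CL\Big)^\theta\sum_Ix^*_s .$$

Let $\bar x$ be the average of $x^*$ on $I$, and let $M=\sum_I\alpha_j$. If $\bar x=0$, then $x=0$ on $I$ and $M=0$. So assume $\bar x,M>0$.

Put $\psi(z)=z$ if $\theta=1$, and $\psi(z)=\min(\varepsilon z,z^{1/\theta})$ otherwise. This function is increasing and concave, with $\psi(0)=0$. Choose $C\ge2$ so that $\psi(z)=z^{1/\theta}$ for $z\ge C^\theta$. We first show that

$$\sum_I\psi(x_s/\bar x)\le(1+\varepsilon)\ell. \tag{6}$$

If $\theta=1$, then $E$ is linear and $\sum_Ix_s\le\sum_Ix^*_s$, which gives (6). If $\theta>1$, let $g=E^{-1}$. Concavity of $g$ and the degree condition give

$$g(z\bar x)\ge\min(z,z^{1/\theta})\,g(\bar x)\ge\psi(z)g(\bar x).$$

By subadditivity of $\psi$, it follows that $\psi(x_s/\bar x)\le\varepsilon f_s/\bar x+u_s/g(\bar x)$. Now $\sum_If_s\le\ell\bar x$, and Jensen's inequality gives $\sum_Iu_s\le\sum_Ig(x^*_s)\le\ell g(\bar x)$. This proves (6).

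Next apply Jensen's inequality to $\psi$ with the weights $\alpha_j/M$. Each $j$ with $\alpha_j>0$ has at least $L$ slots in $[a,j]$. Hence

$$(1+\varepsilon)\ell\ge\sum_{i=0}^{L-1}\psi(M\beta^i/\bar x)\ge\int_0^L\psi(Me^{-y/k}/\bar x)\,dy.$$

Write $r=(M/\bar x)^{1/\theta}$ and $K=\theta k$. The integrand equals $re^{-y/K}$ as long as this quantity is at least $C$. There are three cases:

- $r\le C$.
- $r>C$ and $re^{-y/K}$ reaches $C$ within $[0,L]$. Then the integral is at least $K(r-C)$.
- $re^{-L/K}>C$. Then the integral is $rK(1-e^{-L/K})\ge rKL/(K+L)$.

Since $\ell\ge L$ and $C\ge1+\varepsilon$, each case gives $r\le(1+\varepsilon)\ell/K+C\ell/L$. Substituting in $M=\bar xr^\theta$ finishes the proof.

□

Write $\varphi(\ell)=(C+(1+\varepsilon)\ell/(\theta k))^\theta$ and $H_n=\sum_{i\le n}1/i$. Note that $(n/(\theta R))^\theta=R$.

THEOREM 4: *For every $k\ge R$, the tariff $p_t=e^{-t/k}$ gives $\mathrm{PEAK}/\mathrm{OPT}\le k+(1+o(1))R$ for all populations of lexicographic homes with fixed appliance loads and degree $\theta$.*

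Fix a slot $t$. Appliances contribute at most 1 to its load. By Lemma 3(a), the homes for which $t$ is not late use cooling energy at most $\sum_{i\ge0}\beta^i\le k+1$ in total.

Suppose that $t$ is late for a home, with a run $I$ of length $\ell$. Then $x_s\ge\beta^{t-s}E(u_t)$ on $I$. Apply Lemma 4 with $L=\ell$ and the single nonzero number $\alpha_t=E(u_t)$. This gives

$$E(u_t)\le\frac{\varphi(\ell)}{\ell}\sum_Ix^*_s\le\sum_{s\le t}\Big(\frac{C^\theta}{t-s+1}+\frac{\varphi(n)}n\Big)x^*_s,$$

where convexity of $\varphi$ gives $\varphi(\ell)\le C^\theta+\ell\varphi(n)/n$.

Summed over the homes, the right side is at most $C^\theta H_n+\varphi(n)$. Since $k\ge R$, this is at most $((1+\varepsilon)^\theta+o(1))R$. As $\varepsilon$ is arbitrary, the theorem follows.

□

The choice $k=R$ gives $(2+o(1))R$. The choice $k=\max(R,n/\ln\Gamma)$ keeps $p_{\max}/p_{\min}\le\Gamma$. Together with Theorem 1 and Corollary 1, it shows that the worst-case factor under this price limit is $\Theta(R+n/\log\Gamma)$ for $\Gamma\ge2$.

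Theorem 4 pays separately for pre-cooling and for postponed cooling. To remove the factor 2, we add a price drop just after each slot where postponed cooling is large. The drop reduces the pre-cooling done for later slots, and so makes room for the postponed load. The drops also change the homes' behavior, so we choose them by a fixed point.

THEOREM 5: *Every population of lexicographic homes with fixed appliance loads and degree $\theta$ has a tariff with $\mathrm{PEAK}/\mathrm{OPT}\le(1+o(1))R$, where the $o(1)$ does not depend on the population. Hence*

$$\rho_\theta(n)=(1+o(1))\,(n/\theta)^{\theta/(\theta+1)}.$$

Fix $\varepsilon\in(0,1/2)$ and set

$$k=(1+2\varepsilon)R,\qquad L=\lceil C\theta k/\varepsilon\rceil,\qquad\kappa=\frac{\beta}{1-\beta}\in[k-1,k].$$

For large $n$ we have $R\le(1-\varepsilon)\kappa$. Let $W=\{w\in\mathbb R^n_{\ge0}:\sum_jw_j\le1-\varepsilon\}$. Each $w\in W$ defines a decreasing tariff

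$$p_t=\beta^t\Big(\varepsilon+\sum_{j\ge t}w_j\Big),\qquad\varepsilon\beta^t\le p_t\le\beta^t.$$

Let $N_t$ be the resulting aggregate load, and let $P_t=\sum_{s\ge t}p_s$. Summing the geometric series gives

$$P_t\le(1+\kappa)p_t-\kappa\sum_{j\ge t}w_j\beta^j. \tag{7}$$

Call a late slot *short* if its run has fewer than $L$ slots, and *long* otherwise.

*Short slots.* On the run of a short slot $t$ we have $x_s\ge\varepsilon\beta^{t-s}E(u_t)$. Applying Lemma 4 as in Theorem 4 gives

$$E(u_t)\le\varepsilon^{-1}\varphi(L)\sum_{s\le t}\frac{x^*_s}{t-s+1}.$$

So these homes, together with all appliances, contribute at most $A=1+\varepsilon^{-1}\varphi(L)H_n$ to $N_t$. Since $L=O(k)$, we have $A=O(\log n)$.

*Long slots.* For one home, let $v_t$ be the largest value of $p_jE(u_j)$ over its long slots $j\ge t$, or 0 if there are none. Put $v_{n+1}=0$ and

$$\alpha_j=(v_j-v_{j+1})\beta^{-j}\ge0.$$

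Only long slots can have $\alpha_j>0$.

Group the long slots by the start of their runs. In each group take the run $I=[a,b]$ of the last slot. By Lemma 3(b), these intervals are disjoint, and all long slots in $I$ have runs starting at $a$. In particular, $\alpha_j=0$ for $a\le j<a+L-1$. For $s\in I$,

$$\sum_{j=s}^b\alpha_j\beta^j=v_s-v_{b+1}\le p_sx_s\le\beta^sx_s .$$

The first inequality holds because, when $v_s>v_{b+1}$, the value $v_s$ is attained at a long slot in $[s,b]$, and the run of that slot contains $s$.

Lemma 4 therefore applies to each $I$, with $\ell\le n$ and $C/L\le\varepsilon/(\theta k)$. Let $V_t$ be the sum of $v_t$ over the homes. The optimal schedule uses total energy at most $n$, so summing over intervals and homes gives

$$\sum_j(V_j-V_{j+1})\beta^{-j}\le\Big(\frac{(1+2\varepsilon)n}{\theta k}\Big)^\theta=R. \tag{8}$$

Lemma 3(a) handles the slots that are not late. Altogether,

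$$p_tN_t\le P_t+Ap_t+V_t. \tag{9}$$

*The fixed point.* The numbers $V_t$ need not be continuous in $w$. We replace them by

$$Y_t=\max\Big(0,\ \max_{s\ge t}\,(p_sN_s-P_s-Ap_s)\Big),\qquad Y_{n+1}=0.$$

By Lemma 2, each $Y_t$ is continuous in $w$. Since $V$ is nonincreasing and nonnegative, (9) gives $Y_t\le V_t$.

Summation by parts writes the left side of (8) as a combination of the $V_j$ with positive coefficients. Hence (8) also holds with $Y$ in place of $V$. It follows that

$$w\longmapsto\Big(\frac{(Y_j-Y_{j+1})\beta^{-j}}{\kappa}\Big)_{j=1}^n$$

is a continuous map from $W$ to $W$. At a fixed point, $Y_t=\kappa\sum_{j\ge t}w_j\beta^j$. The definition of $Y_t$ and (7) now give

$$p_tN_t\le P_t+Ap_t+Y_t\le(1+\kappa+A)p_t.$$

Thus $\mathrm{PEAK}\le(1+2\varepsilon)R+O(\log n)$. Since $\varepsilon$ is arbitrary, the upper bound follows. Theorem 1 with $\lambda\to0$ supplies the matching lower bound.

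□

## V. Numerical Study

Inequality (4) is not asymptotic, so it can be evaluated for an hourly tariff. Take $n=24$, $\theta=1$ and $\mu^{24}\ge0.97$. The right side of (4) increases with $\rho$. Any value of $\rho$ that violates (4) is therefore a lower bound on $\mathrm{PEAK}/\mathrm{OPT}$ for every tariff.

| Leaky homes | $L$ | $\rho$ | Right side of (4) | Left side of (4) |
|---|---|---|---|---|
| $\lambda=0.71$ | 12 | 1.85 | below 11.54 | at least 11.64 |
| $\lambda\to0$ | 10 | 3.9 | below 13.55 | at least 13.58 |

Twelve homes with the retention measured in [1] and one very well insulated home can thus keep every tariff at least 85% above the optimal peak. These are constructed examples, with tuned initial temperatures and wide comfort ranges. They do not predict the loss in a typical neighborhood.

## VI. Conclusion

We have determined the worst-case limit of price-based peak shaving for lexicographic minmax homes with HVC devices. With fixed appliance loads and convex cooling energy of degree $\theta$, the best tariff loses a factor asymptotic to $(n/\theta)^{\theta/(\theta+1)}$. With shiftable tasks and unrestricted leakiness it loses $n$, the same as a flat tariff. Exact home optimization and perfect price setting therefore cannot together give a constant guarantee. Two questions remain open: the exact factor for shiftable tasks when retention is bounded away from zero, and the efficient computation of the tariff in Theorem 5.
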